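# The irrelevancy of the faithfulness ranking for phonotactics: a zero–one law for featural constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A language is $\mathcal F$-*irrelevant* if it can be described without ranking the faithfulness constraints relative to each other. Magri's guarantees for the error-driven ranking model cover these languages, which he conjectures to be the vast majority. This paper tests the conjecture on forms made of $n$ binary features, with one identity constraint per feature. Take any finite family of co-occurrence, AGREE and OCP schemata, instantiated in all ways by features and fixed values. Either all the resulting languages are $\mathcal F$-irrelevant, or at most a fraction $n^{-n/9}$ of them are, for large $n$. The first case arises for just three kinds of families, where the model needs no constraint promotion. In the second case, no promotion amount makes the model succeed throughout the family, and any error-driven learner which identifies all the languages exactly makes exponentially many errors on some of them.

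Sections 1–2 define the typologies and the learners. Section 3 presents the conjecture and summarizes the results. Section 4 finds the families for which the faithfulness ranking never matters. Sections 5–6 measure how often it matters otherwise, first by counting languages and then by counting rankings. Section 7 turns to arbitrary error-driven learners.

## 1 The acquisition of phonotactics

I work in Optimality Theory (OT; Prince and Smolensky, 2004). A *form* assigns a value 1 or 0 (also written $+$ or $-$) to each of $n$ features. Every form is a candidate of every form. Each feature $c$ has a *faithfulness* ($\mathcal F$) constraint $F_c$, violated when the candidate and the underlying form differ on $c$. There are also $m$ *markedness* ($\mathcal M$) constraints, each of which assigns zero or one violation to a candidate.

Given a ranking and an underlying form, all candidates start out as *survivors*. The constraints are consulted from the top down. Each discards the survivors which violate it, unless all of them do. After $F_c$ has been consulted, the survivors agree on $c$, so a single output remains at the end. The *language* of the ranking is the set of its outputs. To acquire phonotactics is to identify this set exactly from examples of its members.

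A *schema* is a non-constant function $\{0,1\}^j\to\{0,1\}$ which depends on all its arguments. An *instance* is an $\mathcal M$ constraint obtained by filling each argument with a feature or with a fixed value. A feature may fill several arguments. Fixed values stand for material which does not vary across the candidates. I call the following schemata *featural*.

(1) a. *Co-occurrence* schemata, which ban one combination of values, as in $*[+a]$ or $*[+a,-b]$.

  b. AGREE, violated when its two arguments differ.

  c. OCP, violated when its two arguments are equal.

A *family* $\Gamma$ is a finite set of schemata, and is featural if all its members are. A $\Gamma$-*typology* has as its $\mathcal M$ constraints any set of instances of $\Gamma$. The *complete* typology $T_n(\Gamma)$ has all instances on $n$ features.

Three observations will be used without comment. Constraints ranked below all $\mathcal F$ constraints have no effect, so unwanted instances can be placed there. A constraint consulted a second time has no effect, so a ranking can be given as a list with repetitions. Finally, *flipping* a feature, namely exchanging its two values everywhere, yields an isomorphic typology.

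## 2 The EDRA model

An *error-driven ranking algorithm* (EDRA) keeps a ranking value $\theta(C)$ for each constraint $C$. The $\mathcal F$ constraints start at 0 and the $\mathcal M$ constraints at some $\theta^{\rm init}>0$.

Given a form $y$ and a *loser* $z\ne y$, a constraint is *winner-preferring* if it prefers the mapping $/y/\to[y]$ to $/y/\to[z]$. It is *loser-preferring* if it has the opposite preference. The form $y$ is *accepted* if (2) holds for every loser, the maximum of the empty set being $-\infty$.

(2) $\displaystyle \max_{C\text{ winner-preferring}}\theta(C)\;>\max_{C\text{ loser-preferring}}\theta(C)$

The learner reads a *stream* for the target language $L$: a sequence of members of $L$ in which each member occurs infinitely often. An *error* is a form in the stream which is not accepted when it arrives. The EDRA then picks a loser for which (2) fails, and applies (3).

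(3) a. Add a promotion amount $p\geq0$ to the value of each winner-preferring constraint.

  b. Subtract 1 from the value of each loser-preferring constraint which was at least as high as all winner-preferring ones.

This is the model of Magri (2014a). I allow $p$ to change from one update to the next, and I allow any rule for picking the loser.

The EDRA *learns* $L$ if it makes finitely many errors and every total ranking which refines its final values generates $L$. Every such ranking maps accepted forms to themselves. Hence an EDRA which learns $L$ ends up accepting exactly $L$.

## 3 The problem of $\mathcal F$-relevancy

### 3.1 A guarantee and a conjecture

A language is $\mathcal F$-*irrelevant* if it is generated by all total refinements of some partial ranking in which no two $\mathcal F$ constraints are comparable. Otherwise it is $\mathcal F$-*relevant*. Magri (2013b; 2014a) shows that a convergent EDRA learns the $\mathcal F$-irrelevant languages, under mild assumptions on the typology, as long as its $\mathcal F$ constraints stay low.

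Two expectations give this guarantee its significance. The first is the conjecture that $\mathcal F$-relevancy requires "very special configurations", so that the guarantee might apply in the "vast majority of cases" (Magri, 2014a, section 3.1, reporting Magri, 2013b; 2014b). The second is that promotion helps with the remaining languages. The $\mathcal F$ constraints are never loser-preferring, so only a positive $p$ can rank them. This is why Magri rejects the choice $p=0$ of Tesar and Smolensky (1998), and why he must then control the height of the $\mathcal F$ constraints.

Both expectations can be examined through a simple criterion.

**Lemma 1** *A language is $\mathcal F$-irrelevant if and only if it is the set of all forms which obey some set of the $\mathcal M$ constraints of the typology.* ■

Given such a set, rank it above all $\mathcal F$ constraints and rank the other $\mathcal M$ constraints below them. Every refinement generates the language.

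Conversely, take a partial ranking as in the definition. The constraints which dominate some $\mathcal F$ constraint are all $\mathcal M$ constraints, and they form an upward closed set. So some refinement places this block first and all the $\mathcal F$ constraints next. Its language is the set of survivors of the block. These are the forms which obey each constraint of the block that some survivor obeyed when it was consulted.

### 3.2 Two examples

Consider two features $a,b$, with forms written in that order.

(4) a. *Allophony*: the $\mathcal M$ constraints are $M_1=*[+a,-b]$ and $M_2=*[+b]$.

  b. *Licensing*: the only $\mathcal M$ constraint is $M$, violated by every form except $00$.

In (4a), the ranking $M_1\gg F_a\gg M_2\gg F_b$ generates $\{00,11\}$. This is the textbook pattern in which $b$ is predictable from its context (Kager, 1999). The only $\mathcal M$ constraint obeyed by both forms is $M_1$, which also admits $01$. By Lemma 1, the language is $\mathcal F$-relevant.

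No run of any EDRA learns it. The form $00$ never causes an error. For the form $11$, the loser $01$ has no loser-preferring constraint. Every update thus uses the loser $00$ or $10$, and $F_b$ is winner-preferring for both. Hence $\theta(F_b)\ge\theta(F_a)$ throughout. For the loser $00$, these two are the only winner-preferring constraints, so accepting $11$ requires $\theta(F_b)>\theta(M_2)$. But then $01$ is accepted too.

In (4b), the ranking $F_a\gg M\gg F_b$ generates $\{00,10,11\}$, which is again $\mathcal F$-relevant. Let the stream begin with $\lfloor\theta^{\rm init}\rfloor+1$ copies of $11$. Every update uses the loser $00$, promotes $F_a$ and $F_b$ equally, and demotes $M$. Thus $M$ falls below both. All four forms are now accepted, and no further update occurs.

### 3.3 Summary of the results

Call a family *uniform* if it satisfies one of the conditions in (5).

(5) a. Every schema has the shape $*[+,\dots,+]$.

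  b. Every schema has the shape $*[-,\dots,-]$.

  c. Every schema is a *parity*: it equals the sum of its arguments and a constant, modulo 2.

The featural parities are $*[+]$, $*[-]$, AGREE and OCP. The example in Magri (2014a, section 3.2) falls under (5c). The families $\{*[+,-]\}$ and $\{*[+,+],\text{AGREE}\}$ are not uniform.

For featural families, Theorems 1, 2 and 4 show that uniformity decides three questions at once.

| | uniform | not uniform |
|---|---|---|
| Fraction of $\mathcal F$-irrelevant languages in $T_n(\Gamma)$ | 1 | at most $n^{-n/9}$ for large $n$ |
| Can the EDRA learn every language of every $\Gamma$-typology? | yes, with $p=0$ | no, whatever $p$ |
| Worst-case errors of the best error-driven learner on $T_n(\Gamma)$ | polynomial in $n$ | $2^{\Theta(n)}$ |

The second row holds for arbitrary schemata. Theorem 3 shows that $\mathcal F$-irrelevancy is also rare in sparse typologies with many local conflicts, when rankings are counted instead of languages.

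Individual languages which require a faithfulness ranking are well known (Hayes, 2004; Prince and Tesar, 2004). Magri (2013a) proves that acquiring phonotactics is computationally intractable when the constraint set is arbitrary. The lower bound here concerns fixed schemata and needs no complexity assumption. Magri and Kager (2015) improve the EDRA through the choice of the loser; the negative results here hold for every choice. The idea of classifying families of Boolean constraints goes back to Schaefer (1978).

Magri's conjecture is informal, and I test it by counting within a typology. The results do not concern the frequencies of attested languages. Nor do they exclude that promotion helps on particular languages. Multiple violations, deletion and epenthesis are not treated.

## 4 Families without $\mathcal F$-relevancy

In this section the schemata need not be featural.

*Uniform families have only $\mathcal F$-irrelevant languages.* Fix a ranking. Under (5a), call an $\mathcal M$ constraint *active* if it dominates $F_c$ for some feature $c$ on which it depends. When it is consulted, resetting $c$ to 0 in a survivor adds no violation of any higher constraint, and so yields a survivor which obeys it. Thus all outputs obey the active constraints.

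When an inactive constraint is consulted, the survivors already agree on its features, and it discards nothing. A form which obeys all active constraints is therefore its own output. Lemma 1 applies. Case (5b) follows by flipping all features.

Under (5c), every constraint, including each $F_c$, is an affine function of the candidate over the field with two elements. Its linear part does not depend on the underlying form. By induction, the survivors at each stage form a coset of a subspace $V$ which does not depend on the underlying form either.

Indeed, if the linear part of the next constraint vanishes on $V$, that constraint discards nothing. Otherwise call it active: half of the survivors obey it, and $V$ is intersected with the kernel of its linear part. Once more, the language consists of the forms which obey the active $\mathcal M$ constraints.

*The $\mathcal F$-irrelevant languages are learned without promotion.* This is essentially Magri's guarantee, with a short proof in the present setting. Take $p=0$ and $\theta^{\rm init}=1$. Some $\mathcal F$ constraint is always winner-preferring, so a constraint with a negative value is never demoted. Every error demotes some $\mathcal M$ constraint. There are thus at most $2m$ errors.

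The constraints obeyed throughout the target $L$ are never loser-preferring, and so stay above all $\mathcal F$ constraints. Take any refinement of the final values. Each member of $L$ is its own output, and hence survives the block of constraints above the first $\mathcal F$ constraint. All survivors of that block have the same violations on it. They therefore obey the constraints obeyed throughout $L$, and belong to $L$ by Lemma 1.

*A family which avoids (4) is uniform.* Suppose that no $\Gamma$-typology coincides with (4a) or (4b) up to flipping, and that some schema is not a parity. Write that schema as a multilinear polynomial modulo 2. Among its monomials of degree at least two, choose one of least degree. Fill two of the arguments of this monomial with $a$ and $b$, fix its other arguments to 1, and fix all remaining arguments to 0.

The resulting instance contains the monomial $ab$, so it is violated by an odd number of the four forms. Three violating forms would give (4b) up to flipping. The instance thus bans a single combination.

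If that combination has opposite signs, then both $*[+a,-b]$ and $*[+b]$ are instances of $\Gamma$, which gives (4a). So assume that it is $*[+a,+b]$, the case $*[-a,-b]$ being symmetric. Then $*[-b]$ cannot be an instance, as the pair would be (4a) with $b$ flipped. Consequently no schema loses a violation when an argument changes from 0 to 1.

Identify an assignment with its set of 1's, and suppose that some schema had two distinct minimal violating sets $J,J'$. Fix $J\cap J'$ to 1, fill $J\setminus J'$ with $a$ and $J'\setminus J$ with $b$, and fix the rest to 0. The result is (4b). Each schema thus has exactly one minimal violating set, which is (5a).

Together with section 3.2, these three arguments give the cycle (a) ⇒ (b) ⇒ (c) ⇒ (d) ⇒ (e) ⇒ (a) in the following theorem.

**Theorem 1** *For any family $\Gamma$ of schemata, the following are equivalent.*

*(a) $\Gamma$ is uniform.*

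*(b) Every language of every $\Gamma$-typology is $\mathcal F$-irrelevant.*

*(c) The EDRA with $p=0$ and $\theta^{\rm init}=1$ learns every language of every $\Gamma$-typology from every stream, with at most $2m$ errors.*

*(d) For every $\Gamma$-typology, some EDRA learns all its languages from every stream.*

*(e) No $\Gamma$-typology coincides with (4a) or (4b) up to flipping.* ■

Promotion therefore adds no family to those learned without it.

## 5 $\mathcal F$-relevancy of almost all languages

Theorem 1 leaves open the possibility that $\mathcal F$-relevant languages exist but are rare. This section excludes it for complete featural typologies.

Let $\Gamma$ be featural and not uniform. Since (5c) fails, the largest number $k$ of arguments of a co-occurrence schema in $\Gamma$ is at least 2. Since (5a) and (5b) fail, both $*[+c]$ and $*[-c]$ are instances. Let $N(n)$ be the number of languages of $T_n(\Gamma)$, and let $I(n)$ be the number of $\mathcal F$-irrelevant ones.

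### 5.1 Counting the $\mathcal F$-irrelevant languages

I use one external result. For fixed $k\geq2$, the number of subsets of $\{0,1\}^n$ which can be defined by banning combinations of $k$ feature values is $(1+o(1))2^{\binom nk+n}$. This was conjectured by Bollobás, Brightwell and Leader (2003) and proved for all $k$ by Balogh et al. (2023).

Shorter bans are conjunctions of bans on $k$ features, and so are AGREE and OCP. Lemma 1 thus gives (6).

(6) $\displaystyle I(n)\le(1+o(1))\,2^{\binom nk+n}$

It remains to bound $N(n)$ from below. There are two cases, depending on the signs in the co-occurrence schemata with $k$ arguments.

### 5.2 When both signs occur

Suppose that one such schema $\varphi_0$ has a $+$ argument and that one such schema $\varphi_1$, possibly the same, has a $-$ argument. I encode many decision lists (Rivest, 1987) in one ranking.

Let $q=\lfloor n/(2k-1)\rfloor$. Reserve $q$ *target* features to fill the two distinguished arguments. Give each of the other $k-1$ arguments of $\varphi_0$, and each of the other $k-1$ arguments of $\varphi_1$, its own group of $q$ numbered features. A feature in such a group is *on* if it has the value which the schema specifies for that argument.

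For $h\in\{0,1\}$, an address $i\in\{1,\dots,q\}^{k-2}$, an index $j\le q$ and a target $c$, let $R_h(i,j,c)$ be the instance of $\varphi_h$ on $c$ and on the features numbered $(i,j)$ in its $k-1$ groups. It is violated exactly when those $k-1$ features are on and $c\neq h$.

Rank the $\mathcal F$ constraints of all non-target features first. For each pair $(i,c)$, choose an ordering of the indices $j$, and list the constraints $R_0(i,j,c),R_1(i,j,c)$ in that order. Rank these lists next, followed by the $\mathcal F$ constraints of the targets.

The language reveals every ordering. Given $i$ and $j\ne j'$, switch on just the features $(i,j)$ for $\varphi_0$ and $(i,j')$ for $\varphi_1$. The language contains forms with these values. They all have $c=0$ if $j$ precedes $j'$ in the ordering for $(i,c)$, and they all have $c=1$ otherwise. Hence (7) holds.

(7) $\displaystyle N(n)\ge(q!)^{q^{k-1}}=n^{\Omega(n^k)}$

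By (6), the fraction $I(n)/N(n)$ is at most $n^{-\Omega(n^k)}$.

### 5.3 When only one sign occurs

Up to flipping, the only co-occurrence schema with $k$ arguments is now $*[+,\dots,+]$. The aim is to make a language record both a nearly arbitrary set of bans and a substantial part of the faithfulness ranking.

Identify a form with its set of 1's. Let $H$ be a collection of $k$-element sets of features, called *edges*. A set is *independent* if it includes no edge. An independent set $Z$ *blocks* a feature $g$ if $Z\cup\{g\}$ is not independent.

For large $n$, choose the integers $s$ and $\gamma$ as in (8).

(8) $\displaystyle s=\max\Big\{s':\binom{s'+k}{k-1}\le\tfrac14\log_2n\Big\},\qquad \gamma=2^{\binom s{k-1}-1}$

Then $s=O(\log n)$ and $s\to\infty$. The ratio of $\binom s{k-1}$ to $\binom{s+k+1}{k-1}$ tends to 1, so $\gamma=n^{1/4-o(1)}$.

Divide the features into a set $A$ of size $\lceil n/2\rceil$, *default* features $g_1,\dots,g_\gamma$, and a remainder $B$. For a map $\tau:B\to\{1,\dots,\gamma\}$, let $L(H,\tau)$ be the language of the ranking (9).

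(9) a. First the bans on the edges of $H$;

  b. then $F_a$ for all $a\in A$;

  c. then, for $i=1,\dots,\gamma$, the constraints $F_b$ with $\tau(b)=i$, followed by $*[-g_i]$;

  d. then the $\mathcal F$ constraints of the default features.

After (9a), the survivors are the independent sets. Steps (9b) and (9c) decide the features one at a time. A feature can always receive 0. It can receive 1 exactly when the earlier 1's do not block it. A default feature receives 1 whenever it can, and any other feature follows the underlying form whenever it can. This gives (10).

(10) A form $y$ belongs to $L(H,\tau)$ if and only if it is independent and each default feature $g\notin y$ is blocked by the members of $y$ decided before $g$.

Choose $H$ at random, each $k$-element set being an edge independently with probability $1/2$. I claim that (11) holds with probability tending to 1.

(11) For every $k$-element set $e$, there is a set $Z\subseteq A\setminus e$ such that $Z\cup e$ includes no edge other than possibly $e$, and $Z$ blocks every default feature outside $e$.

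Fix $e$. Inside $A\setminus e$, reserve disjoint room for $\lfloor n^{1/3}\rfloor$ trials, each consisting of $s$ disjoint cells of $\lceil\sqrt n\rceil$ features. A trial builds $Z$ by taking one feature from each cell in turn. The new feature must form no edge with members of $e$ and of the current $Z$.

For each feature of the cell, this requirement concerns at most $\binom{s+k}{k-1}$ sets not examined before. It is thus met with probability at least $n^{-1/4}$, independently across the cell. All $s$ choices therefore succeed with probability at least $1-s\exp(-n^{1/4})$.

Given the completed $Z$, a default feature outside $e$ is unblocked with probability $2^{-\binom s{k-1}}=1/(2\gamma)$, because no set containing that feature has been examined. So all of them are blocked with probability at least $1/2$. For large $n$, the trial succeeds with probability at least $1/3$.

Different trials examine disjoint collections of sets and are independent. A union bound over $e$ shows that (11) fails with probability at most $n^k(2/3)^{\lfloor n^{1/3}\rfloor}$, which proves the claim.

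Next, fix a set $W\subseteq A$ of $k-2$ features. Say that $b\in B$ is *linked* to $g_i$ if $W\cup\{b,g_i\}$ is an edge. By the Chernoff bound, (12) fails with probability at most $n\exp(-\Omega(\gamma))$.

(12) Every $b\in B$ is linked to at least $\gamma/3$ default features.

Consider only collections $H$ which satisfy (11) and (12), and only maps $\tau$ for which each $b$ is linked to $g_{\tau(b)}$. The language $L(H,\tau)$ then determines both $H$ and $\tau$.

To recover $H$, note that no form of the language includes an edge. If instead the $k$-element set $e$ is not an edge, the set $Z\cup e$ from (11) belongs to the language by (10).

To recover $\tau$, let $b$ be linked to $g_i$. Apply (11) to $e=W\cup\{b,g_i\}$, and let $y=Z\cup W\cup\{b\}$. This set is independent, and $Z$ blocks all default features other than $g_i$. Furthermore, $y$ blocks $g_i$ while $y\setminus\{b\}$ does not. By (10), $y$ belongs to the language exactly when $b$ is decided before $g_i$, namely when $\tau(b)\le i$. The least linked index which passes this test is $\tau(b)$.

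Since $|B|=n/2-o(n)$, counting the pairs $(H,\tau)$ yields (13).

(13) $\displaystyle N(n)\ge(1-o(1))\,2^{\binom nk}(\gamma/3)^{|B|}=2^{\binom nk}\,n^{(1/8-o(1))n}$

Comparing (6) with (7) and (13), and using Theorem 1 for the uniform families, we reach the main result.

**Theorem 2** *Let $\Gamma$ be a featural family. If $\Gamma$ is uniform, every language of $T_n(\Gamma)$ is $\mathcal F$-irrelevant. Otherwise, the fraction of its languages which are $\mathcal F$-irrelevant is at most $n^{-n/9}$ for all sufficiently large $n$.* ■

### 5.4 The rate is optimal

Only the constant $1/9$ could be improved. Take $\Gamma=\{*[+,+],*[-]\}$, and call the higher of $F_c$ and $*[-c]$ the *deadline* of $c$. The survivors agree on $c$ after its deadline. By the resetting argument of section 4, a ban on $+$ values is obeyed by all outputs if it precedes the deadline of one of its features. Otherwise it has no effect.

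Let $D$ be the set of forms which obey the bans of the first kind. It is an $\mathcal F$-irrelevant language. The output is built by visiting the features in the order of their deadlines, and adding a feature when its deadline asks for the value 1 and the result stays in $D$.

The language is thus determined by $D$, by that order, and by the kind of each deadline. Hence $N(n)\le 2^n\,n!\,I(n)$, and the fraction is at least $n^{-n}$ for large $n$.

## 6 $\mathcal F$-relevancy of almost all rankings

Theorem 2 uses complete typologies and gives each language the same weight. One might hope to save the conjecture by considering sparse typologies and weighting a language by the number of rankings which generate it. This section shows that local conflicts between $\mathcal M$ constraints defeat that hope too.

Consider any typology of featural constraints in which each $\mathcal M$ constraint mentions at most $k$ features, and each feature is mentioned by at most $\Delta$ of them. An AGREE or OCP constraint is regarded as banning two combinations. Call a feature $c$ *contested* if there are co-occurrence constraints $*P$ and $*Q$ and a feature $a$ as in (14).

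(14) a. $P$ and $Q$ assign opposite values to $c$ and to no other feature.

  b. $P$ specifies $a$ and $Q$ does not.

  c. No constraint bans a combination which includes both $Q$ and the value of $a$ opposite to that in $P$.

For instance, $b$ is contested in (4a). Condition (14c) is automatic when $Q$ has $k$ features.

Let $c$ be contested. Let $K$ be the set of features which share an $\mathcal M$ constraint with $c$, including $c$ itself. The *neighborhood* of $c$ consists of all $\mathcal F$ and $\mathcal M$ constraints which mention a feature of $K$. Let $E_c$ be the event that the neighborhood is ranked as in (15).

(15) $\{F_d:d\in K,\ d\ne c\}\ \gg\ *P\ \gg\ *Q\ \gg\ F_c\ \gg\ $ the rest of the neighborhood

Suppose that $E_c$ occurs, and let $L$ be the language. The values on $K$ are settled by the time $F_c$ has been consulted, and constraints outside the neighborhood play no part in settling them. An assignment to $K$ is thus absent from $L$ in exactly two cases: it matches $P$, or it matches $Q$ while disagreeing with $P$ on some feature other than $c$.

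Choose an assignment $u$ to $K$ which matches $Q$ and disagrees with $P$ exactly on $a$ and $c$. It is absent from $L$. Changing its value on $a$, or on any one feature of $Q$, produces an assignment which does occur in $L$. In particular, there is a form $y\notin L$ which extends $u$ and becomes a member of $L$ when $c$ is changed.

If $L$ were $\mathcal F$-irrelevant, Lemma 1 would provide a banned combination $R$ matched by $y$ and by no member of $L$. This combination must specify $c$, so its features lie in $K$. It must then specify $a$ and every feature of $Q$, since otherwise one of the changed assignments would match it. This contradicts (14c). The event $E_c$ thus makes the language $\mathcal F$-relevant.

For some integer $\beta$ depending only on $k$ and $\Delta$, each neighborhood has at most $\beta$ constraints and meets the neighborhoods of at most $\beta$ features. Among $r$ contested features, at least $r/\beta$ can thus be chosen with pairwise disjoint neighborhoods. Under a uniformly random ranking their events are independent, and each has probability at least $1/\beta!$. They all fail with probability at most $\exp(-r/(\beta\cdot\beta!))$.

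**Theorem 3** *Consider a typology of featural constraints in which each $\mathcal M$ constraint mentions at most $k$ features and each feature is mentioned by at most $\Delta$ of them. If $r$ features are contested, a uniformly random ranking generates an $\mathcal F$-irrelevant language with probability at most $\exp(-\delta r)$, where $\delta>0$ depends only on $k$ and $\Delta$.* ■

## 7 $\mathcal F$-relevancy and arbitrary error-driven learners

The failures in section 3.2 might be blamed on the rule (3), or on typologies with too few constraints. This section shows that neither a better rule nor the complete typology removes the difficulty.

An *error-driven learner* is any device whose state determines a set of accepted forms and changes only when an incoming form is not accepted. It may use unlimited memory, unlimited computation and random choices. It *identifies* $L$ if it makes finitely many errors and then accepts exactly $L$.

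### 7.1 Languages which each omit one form

Suppose that a typology contains languages $L_s=U\setminus\{y_s\}$ for $s\in\{0,1\}^r$, where the $y_s$ are distinct members of a set $U$. The following adapts a standard argument from query learning (Angluin, 1988).

Draw a sequence of independent uniform members of $U$. Deleting $y_s$ from it yields a sequence of independent uniform members of $L_s$. Fix the learner's random choices and the full sequence, which almost surely contains each member of $U$ infinitely often.

Suppose that $y_s$ is not among the first $t+1$ errors on the full sequence. The run for $L_s$ then makes those same errors. It either makes more than $t$ errors, or stops in a state which accepts all of $U$. Hence at most $t+1$ of the $2^r$ languages are identified within $t$ errors.

### 7.2 Generating such languages

Let $\Gamma$ be featural and not uniform. As noted in section 5, its instances include both unary constraints. They also include a co-occurrence constraint on two features, which up to flipping all features has the shape $*[+,+]$ or $*[+,-]$.

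I write rankings as programs. The instruction "read $c$" is $F_c$. The instruction "$c\leftarrow v$" is the unary constraint against the other value. The instruction "if $a=u$ then $c\leftarrow v$" bans $a=u$ together with $c\ne v$, and is used only after $a$ has been set.

At every stage, the survivors are all the completions of the values set so far. An instruction thus has no effect on a feature which is already set. Features not mentioned in a program are set to 0, and unused $\mathcal F$ constraints come last.

The shape $*[+,+]$ provides "if $a=1$ then $c\leftarrow0$". Use features $w$ and $x_i^0,x_i^1$ for $i\le r$, and the program (16).

(16) a. For all $i$, read $x_i^{s_i}$.

  b. For all $i$, if $x_i^{s_i}=1$ then $w\leftarrow0$. Then $w\leftarrow1$.

  c. For all $i$, with $c=x_i^{1-s_i}$: if $w=1$ then $c\leftarrow0$; if $x_i^{s_i}=1$ then $c\leftarrow0$; then $c\leftarrow1$.

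If all values read are 0, the output has $w=1$ and all other features 0. Otherwise it has $w=0$ and $x_i^0\ne x_i^1$ for all $i$. Let $U$ consist of the first form and of all forms of the second shape. The language omits just one member of $U$: the form with $w=0$ and $x_i^{s_i}=0$ for all $i$.

The shape $*[+,-]$ provides both "if $a=1$ then $c\leftarrow1$" and "if $a=0$ then $c\leftarrow0$". Two instructions of the first kind followed by $c\leftarrow0$ compute a disjunction. Two of the second kind followed by $c\leftarrow1$ compute a conjunction. Negation is simulated by pairs of complementary features, in the spirit of the slice functions of Berkowitz (1982).

Use the $8r$ features $x_i^b,g_i^b,d_i^b,o_i,e_i$ for $i\le r$ and $b\in\{0,1\}$. In the program (17), $g$ ranges over all features $g_j^b$.

(17) a. Read all $x_i^b$. Compute $o_i=x_i^0\vee x_i^1$ and $e_i=x_i^0\wedge x_i^1$.

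  b. For all $i$ and $g$, if $o_i=0$ then $g\leftarrow0$. Next, for all $i$ and $g$, if $e_i=1$ then $g\leftarrow1$.

  c. For all $i$ and $b$, if $x_i^b=0$ then $g_i^b\leftarrow0$.

  d. For $i=1,\dots,r$, with $b=s_i$: read $g_i^b$; compute $d_i^b=g_i^b\vee x_i^{1-b}$; and for every other $g$, if $g_i^b=1$ then $g\leftarrow1$, and if $d_i^b=0$ then $g\leftarrow0$.

  e. For all $g$, $g\leftarrow0$. Compute the remaining $d_i^b=g_i^b\vee x_i^{1-b}$.

In every output, the features $o,e,d$ are the same functions of the features $x,g$, whatever $s$ is. If some pair has $x_i^0=x_i^1$, then (17b) sets every $g$ in a way which does not depend on $s$.

Suppose instead that all pairs are complementary. After (17c), the unset features $g_i^b$ are those with $x_i^b=1$. A round of (17d) with $x_i^{s_i}=0$ has $g_i^{s_i}=0$ and $d_i^{s_i}=1$, and sets no $g$. The first round with $x_i^{s_i}=1$ reads an arbitrary value $v$, computes $d_i^{s_i}=v$, and gives every unset $g$ the value $v$. If there is no such round, (17e) imposes $v=0$.

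Each complementary assignment to the features $x$ thus has two completions, given by $g_i^b=v\,x_i^b$ for $v\in\{0,1\}$, with a single exception. When $x_i^{s_i}=0$ for all $i$, the completion with $v=1$ is missing. These languages again have the shape required in section 7.1.

**Theorem 4** *Let $\Gamma$ be featural and not uniform, let $n\ge8$, and let $r=\lfloor n/8\rfloor$. Then $T_n(\Gamma)$ contains $2^r$ languages with the following property. If the target is drawn uniformly among them and the data are drawn independently and uniformly from the target, any error-driven learner identifies the target within $t$ errors with probability at most $(t+1)/2^r$.* ■

A learner which simply memorizes its errors identifies every language within $2^n$ errors, so the exponent is optimal up to a constant. By Theorems 1 and 4, a featural family admits an error-driven learner with polynomially many errors exactly when all its languages are $\mathcal F$-irrelevant. In that case the EDRA without promotion is such a learner.

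## References

Dana Angluin. 1988. Queries and concept learning. *Machine Learning*, 2:319–342.

József Balogh, Dingding Dong, Bernard Lidický, Nitya Mani, and Yufei Zhao. 2023. Nearly all $k$-SAT functions are unate. In *Proceedings of the 55th ACM Symposium on Theory of Computing*.

Stuart Berkowitz. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Béla Bollobás, Graham Brightwell, and Imre Leader. 2003. The number of 2-SAT functions. *Israel Journal of Mathematics*, 133:45–60.

Bruce Hayes. 2004. Phonological acquisition in Optimality Theory: the early stages. In René Kager, Joe Pater, and Wim Zonneveld, editors, *Constraints in Phonological Acquisition*. Cambridge University Press.

René Kager. 1999. *Optimality Theory*. Cambridge University Press.

Giorgio Magri. 2013a. The complexity of learning in OT and its implications for the acquisition of phonotactics. *Linguistic Inquiry*, 44(3):433–468.

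Giorgio Magri. 2013b. An initial result on the restrictiveness of the error-driven ranking model of the early stage of the acquisition of phonotactics. In *Proceedings of NELS 43*.

Giorgio Magri. 2014a. The error-driven ranking model of the acquisition of phonotactics: how to keep the faithfulness constraints at bay. In *Proceedings of the 2014 Joint Meeting of SIGMORPHON and SIGFSM*, pages 10–18.

Giorgio Magri. 2014b. Error-driven versus batch models of the acquisition of phonotactics: David defeats Goliath. In *Supplemental Proceedings of Phonology 2013*.

Giorgio Magri and René Kager. 2015. How to choose successful losers in error-driven phonotactic learning. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 126–138.

Alan Prince and Paul Smolensky. 2004. *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell.

Alan Prince and Bruce Tesar. 2004. Learning phonotactic distributions. In René Kager, Joe Pater, and Wim Zonneveld, editors, *Constraints in Phonological Acquisition*. Cambridge University Press.

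Ronald Rivest. 1987. Learning decision lists. *Machine Learning*, 2:229–246.

Thomas Schaefer. 1978. The complexity of satisfiability problems. In *Proceedings of the 10th ACM Symposium on Theory of Computing*, pages 216–226.

Bruce Tesar and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry*, 29:229–268.
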